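# Large systems of random linear equations with non-negative solutions: Crucial variables and the fine structure of the transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $N$ random linear equations acquires a non-negative solution once it has enough variables. We determine which variables keep it solvable and what their loss costs. For the Gaussian ensemble of Landmann and Engel, at any fixed ratio $\alpha>2$ of variables to equations, we prove an additive law. One linear program assigns a weight to every variable, and removing or adding any $o(N)$ variables changes a scalar reserve by the sum of their weights. The error is explicit and tends to zero for up to $N^{1/8}$ variables. The optimal solution responds much more strongly: a single variable of weight $w$ replaces of order $w^{1/3}N^{2/3}$ of its non-zero components, with an explicit constant.

These laws give the limit of the transition on the scale of single variables. They also solve, near the transition, the generally NP-hard problem of destroying solvability by the fewest deletions. With probability tending to one, deleting the heaviest variables is exactly optimal up to $N^{1/8}$ variables past the threshold of the sample, and asymptotically optimal up to $o(N)$.

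## I. Introduction

Balance equations for species abundances or reaction fluxes are linear, and their unknowns cannot be negative. When the coefficients are random and the system is large, solvability sets in abruptly. Landmann and Engel located this transition [1] and related it to the one found in models of resource competition [2].

In a second paper [3] they asked how robust a solvable system is. One of their measures is the least number $K$ of variables whose removal leaves no non-negative solution. They proposed it as an estimate of the number of "crucial" variables, computed it assuming replica symmetry, and noted that this assumption may fail. Finding $K$ is a densest hemisphere problem, which is NP-hard in general [4]. It is also a version of the minimal error problem for the perceptron [5], whose replica-symmetric solution is unstable [6].

Rigorous results exist on the macroscopic scale. The probability that a Gaussian polytope contains a point is known exactly [7], as is the limiting value of the associated linear program [8]. For the perceptron, the replica-symmetric formula is a one-sided bound [9], and a variational formula for the free energy with bounded continuous potentials has recently been obtained [10]. These results do not identify the crucial variables of a given sample, since one variable changes the normalized quantities only by $O(1/N)$.

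Here we resolve that scale for Gaussian coefficients. Theorem 1 gives the effect of every small set of variables simultaneously, including sets chosen by an adversary. Near the transition, a set is then fatal precisely when its total weight exceeds the reserve, up to a small error.

A quadratic formula for the effect of one variable is what the cavity method suggests [11], and additive approximations are a familiar heuristic for finding influential data points [12]. The difficulty is that the optimum is a vertex, so no Hessian controls its displacement. The response is in fact non-linear. Its exponent corresponds to the cubic law proposed by Aldous and Percus for near-optimal matchings [13]. Avalanches and logarithmic laws have been studied for local minima of a non-convex perceptron [14]. Our proof uses the classical integral over facets of a random polytope [15] to condition on the optimum. We then apply Gordon's inequality [16] to the displacement alone, which makes its errors small enough to see single variables.

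Section II defines the problem and states the main theorem. Section III describes the law of the optimal solution, and Section IV determines its response. We then treat the critical line in Section V, the unsolvable phase in Section VI and the solvable phase in Section VII. Section VIII concludes.

## II. Problem and notation

### A. Large systems of random linear equations

Fix $A,B,\sigma,\gamma>0$ and put $\lambda=\sigma B/(\gamma A)$. Let $\mathbf a_1,\mathbf a_2,\ldots\in\mathbb R^N$ have independent $\mathcal N(A,\sigma^2)$ entries. Independently, let $\mathbf b$ have independent $\mathcal N(B,\gamma^2/N)$ entries. A finite set $J$ of variables is *solvable* if

$$\sum_{\mu\in J}x_\mu\mathbf a_\mu=\mathbf b,\qquad x_\mu\ge0,\tag{1}$$

has a solution. The system of [3] is $J=[S]=\{1,\dots,S\}$.

For a standard Gaussian $t$ with density $\varphi$, write

$$H(\kappa)=\mathbb P(t>\kappa),\qquad M(\kappa)=\mathbb E(t-\kappa)_+,\qquad I(\kappa)=\mathbb E(t-\kappa)_+^2 .$$

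These satisfy $H=I+\kappa M$. We fix $2<\alpha_0<\alpha_1$ and always take $\alpha_0N\le S\le\alpha_1N$. Constants may depend on the fixed parameters. "Overwhelming probability" means probability at least $1-e^{-c\log^2N}$ for large $N$.

### B. The reserve

Put $n=N-1$ and project onto $\mathbf b^\perp\cong\mathbb R^n$. Let $\mathbf 1_\perp$ be the projection of the all-ones vector. The projection of $\mathbf a_\mu/\sigma$ is $g_\mu-\theta e$, where

$$e=-\mathbf 1_\perp/|\mathbf 1_\perp|,\qquad \theta=A|\mathbf 1_\perp|/\sigma .$$

Given $\mathbf b$, the $g_\mu$ are independent standard Gaussian vectors. If $b'$ is the length of the component of $\mathbf b$ orthogonal to $\mathbf 1$, then $|\mathbf 1_\perp|=\sqrt N\,b'/|\mathbf b|$. Hence $\theta=1/\lambda+O(N^{-1/2}\log N)$ with overwhelming probability.

Consider the linear program

$$\rho(J)=\max\Big\{\rho:\ \sum_{\mu\in J}x_\mu g_\mu=\rho e,\ \ x\ge0,\ \ \sum_\mu x_\mu=1\Big\}.\tag{2}$$

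With overwhelming probability, $\mathbf a_\mu\cdot\mathbf b/|\mathbf b|=A\sqrt N(1+o(1))$ for all $\mu\le2\alpha_1N$. In particular these numbers are positive, so $J$ is solvable exactly when $\theta e\in\operatorname{conv}(g_\mu:\mu\in J)$.

By Wendel's theorem [17], this convex hull misses the origin with probability $\mathbb P(\mathrm{Bin}(|J|-1,\frac12)<n)$. Since $\alpha_0>2$, a union bound shows that for small $\epsilon_0>0$, with overwhelming probability,

$$J\text{ is solvable}\iff\rho(J)\ge\theta\tag{3}$$

for all $S$ and all $J\subset[2S]$ with $|J\triangle[S]|\le\epsilon_0N$.

We call $\log(\rho/\theta)$, suitably scaled, the *reserve*. Adding $\tau$ to every entry of the matrix multiplies $\theta$ by $1+\tau/A$. Thus the reserve measures the largest uniform shift that the system tolerates, and the optimizer of (2) is proportional to the last solution to survive.

### C. Weights and the response to a change of variables

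Almost surely the optimizer of (2) is unique and has a support $\mathcal B(J)$ of size $n$, which spans a facet of the convex hull. For the *base system* $[S]$, denote the value by $\rho_S$, the optimizer by $x^S$ and its support by $\mathcal B$. Let the facet lie in the hyperplane $\{g\cdot y=k\}$, with outer unit normal $y$. When $[S]$ is unsolvable, $-y$ separates all the projected vectors from the origin, as in Farkas' lemma.

Define $\kappa=\kappa_S>0$ by $SH(\kappa)=n$, and put

$$Z_S=2S\kappa M(\kappa),\qquad h=\frac{S\,e^{-\kappa^2/2}}{2\pi}.$$

The *weight* of a variable is

$$w_\mu=\big(SM(\kappa)\,x^S_\mu\big)^2\quad(\mu\le S),\qquad w_\mu=(g_\mu\cdot y-k)_+^2\quad(\mu>S).$$

For $J\subset[2S]$, let $W_-$ be the total weight of the removed variables $[S]\setminus J$. Let $W_+$ be that of the added variables $J\setminus[S]$, and put $W=W_++W_-$. With $p=|J\triangle[S]|$, set

$$m=\log^2N+p\log(N/p),\qquad\varepsilon=(m/N)^{1/6}\log(N/m).$$

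**Theorem 1.** *There is $\epsilon_0>0$ such that, with overwhelming probability, the following holds for all $S\in[\alpha_0N,\alpha_1N]$ and all $J\subset[2S]$ with $1\le p\le\epsilon_0N$. One has $W=O(m)$, and*

$$Z_S\log\frac{\rho(J)}{\rho_S}=W_+-W_-+O(m\varepsilon),\tag{4}$$

$$|\mathcal B(J)\setminus\mathcal B|=\Big(\frac{3W}{2}\Big)^{1/3}h^{2/3}+O\big(m^{1/3}N^{2/3}\varepsilon^{1/6}\big).\tag{5}$$

The error in (4) is $o(m)$ whenever $p=o(N)$. It is $o(N^{-1/50})$ whenever $p=O(N^{1/8})$. For $p=1$, the error in (5) is $o(N^{2/3})$. So the loss of one variable of weight of order one moves $\rho$ by order $1/N$ and replaces of order $N^{2/3}$ members of the support. A simplex method restarted from the old optimum needs at least that many pivots.

We also need the statistics of the base system. Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the ordered weights of the variables in $[S]$.

**Proposition 2.** *With overwhelming probability, for all $S\in[\alpha_0N,\alpha_1N]$:*

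1. *$k=\kappa+O(N^{-1/2}\log N)$ and $\rho_S^2=\kappa H(\kappa)/M(\kappa)+O(N^{-1/2}\log N)$.*
2. *$\#\{\mu\le S:w_\mu>v\}=SH(\kappa+\sqrt v)+O(\sqrt N\log N)$, uniformly in $v\ge0$.*
3. *$w_{(i)}=2\log(N/i)+O(\sqrt{\log(N/i)})$ for $\log^3N\le i\le\epsilon_0N$.*

## III. The optimal facet and its normal

Let $G$ be the matrix with rows $g_1,\dots,g_{2S}$. We construct a reference law $Q$ for $(G,e)$ under which the optimum of the base system is known.

Take independent standard Gaussian $t\in\mathbb R^{2S}$, $\omega\in\mathbb R$ and $\Gamma\in\mathbb R^{2S\times(n-1)}$. Choose $k$ uniformly between the $n$th and $(n+1)$st largest of $t_1,\dots,t_S$. Outcomes with $k\le0$ are discarded. Put

$$f_\mu=(t_\mu-k)_+,\quad s_\mu=(k-t_\mu)_+\quad(\mu\le S),\qquad f_\mu=0,\quad s_\mu=k-t_\mu\quad(\mu>S).$$

Let $F=\sum f_\mu$, let $\hat f=f/|f|$, and let $\Pi$ be the projection onto $f^\perp$. Define $\chi>0$ by $\chi-kF/\chi=\omega$. With $e_1$ the first basis vector of $\mathbb R^{n-1}$, set

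$$G=\big[\,k\mathbf 1-s,\ \ \chi\hat fe_1^T+\Pi\Gamma\,\big],\qquad e\ \propto\ G^Tf=(kF,\ \chi|f|e_1).\tag{6}$$

In this configuration $y$ is the first coordinate vector, $\mathcal B=\operatorname{supp}f$ and $x^S=f/F$.

**Lemma 3.** *If an event $\mathcal E$ is invariant under simultaneous rotations of the $g_\mu$ and $e$, then $\mathbb P(\mathcal E)\le N^C Q(\mathcal E)^{1/2}+e^{-cN}$.*

*Proof.* By invariance we may take $e=\xi/|\xi|$, with $\xi$ an independent standard Gaussian vector. Almost surely at most one facet $\mathcal B$ has $k>0$ and $\xi=G_{\mathcal B}^T\tilde x$ for some $\tilde x>0$. There is one whenever the origin is interior to the hull, which fails with probability at most $e^{-cN}$. We compute the law on the event that this facet exists, summing over $\mathcal B$.

Rotate $y$ to the first axis and write $g_\mu=(k-s_\mu,g'_\mu)$, so that $s_\mu=0$ on $\mathcal B$. Put $\Delta=|\det[\mathbf 1,G'_{\mathcal B}]|$. The substitution $\xi\mapsto\tilde x$ has Jacobian $|\det G_{\mathcal B}|=k\Delta$. The affine Blaschke–Petkantschin formula [18, Theorem 7.2.7] states that

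$$\prod_{\mathcal B}dg_\mu=c\,\Delta\,dy\,dk\prod_{\mathcal B}dg'_\mu .$$

Decompose $G'$ along $\hat f=\tilde x/|\tilde x|$ and its orthogonal complement. After a rotation of $y^\perp$ we have $G'=\chi\hat fe_1^T+\Pi\Gamma$, where $\chi$ carries the weight $\chi^{n-2}e^{-\chi^2/2}d\chi$. The density of $\xi$ contributes

$$\exp\Big(-\tfrac12k^2\big(\textstyle\sum\tilde x_\mu\big)^2-\tfrac12\chi^2|\tilde x|^2\Big).$$

Now substitute $f=\chi\tilde x$, so that $d\tilde x=\chi^{-n}df$, and put $t=k\mathbf 1+f-s$. The exponents attached to $\mathcal B$ combine through

$$nk^2+|f|^2+\chi^2+\frac{k^2F^2}{\chi^2}=\sum_{\mu\in\mathcal B}t_\mu^2+\omega^2 .$$

Also $\chi^{-2}d\chi=d\omega/(\chi^2+kF)$. Summing over $\mathcal B$ lets $t$ range over all vectors with exactly $n$ of the first $S$ coordinates above $k$. The law is therefore $c_*Y\,dQ$, where

$$Y=\mathrm{gap}\cdot\frac{k\,\Delta^2}{(n-1)!\,(\chi^2+kF)}$$

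and "gap" is the length of the interval from which $k$ was drawn. The total mass is at most one, so $c_*\le1/\mathbb E_QY$. By Cauchy–Schwarz it suffices to bound $\mathbb E_QY^2$ and $1/\mathbb E_QY$ by powers of $N$.

Let $\beta=F/|f|\in[1,\sqrt n]$. A column operation gives $\Delta=\beta|\det(\Gamma_0-ve_1^T)|$, where $\Gamma_0$ is a standard Gaussian matrix of order $n-1$ and $|v|^2=\chi^2(n-\beta^2)/\beta^2$. Apply Gram–Schmidt, treating the first column last. The squared determinant is a product of independent chi-squared variables with $2,\dots,n-1$ degrees of freedom and a factor $(t'+v\cdot\nu)^2$. Here $t'$ is standard Gaussian and $\nu$ is a uniform unit vector. Averaging over $\Gamma$ gives

$$\frac{\mathbb E\Delta^2}{(n-1)!}=\beta^2+\chi^2\frac{n-\beta^2}{n-1}\in[1,n+\chi^2],\qquad\mathbb E\Delta^4\le n^2(\mathbb E\Delta^2)^2 .$$

It follows that $\mathbb E_QY^2\le n^2\,\mathbb E[\mathrm{gap}^2(n/F+k)^2]$. This is polynomially bounded: $F\le z$ forces six of the $t_\mu$ to lie within $z$ of each other, so $Q(F\le z)\le S^6z^5$.

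Conversely, with probability at least $1/2$ we have $\mathrm{gap}\ge S^{-3}$, $k\ge c$ and $\chi^2+kF\le CN$. Hence $\mathbb E_QY\ge cN^{-4}$. ∎

*Proof of Proposition 2.* By Lemma 3 we may work under $Q$, discarding events of probability $e^{-\log^2N}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives the estimate for $k$. Gaussian and Bernstein tail bounds give

$$F=SM(\kappa),\qquad |f|^2=SI(\kappa),\qquad\chi^2=kF,$$

each up to $O(\sqrt N\log N)$. By (6), $\rho_S^2=k^2+\chi^2|f|^2/F^2$, and $\kappa^2+\kappa I/M=\kappa H/M$. This proves part 1.

For $\mu\le S$ we have $w_\mu=(SM/F)^2(t_\mu-k)_+^2$. Part 2 follows from the same uniform estimate for the empirical distribution of the $t_\mu$. For part 3, binomial tail bounds show that the $i$th largest $t_\mu$ is $\sqrt{2\log(N/i)}+O(1)$, except with probability $2e^{-ci}$. ∎

## IV. Determination of the response

We now prove Theorem 1. Fix $S$ and $J$. We show that its conclusions fail with $Q$-probability $O(e^{-Lm})$ for any prescribed $L$, with constants depending on $L$. There are at most $e^{Cp\log(N/p)}$ sets $J$ with a given $p$, so a union bound and Lemma 3 then finish the proof. We make $m/N$ as small as needed by decreasing $\epsilon_0$.

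### A. The problem for the displacement

Put

$$q=\chi\hat f-\frac{\chi|f|}{kF}(k\mathbf 1-s),$$

so that $q\cdot f=0$. Write a non-zero vector $x\ge0$ as $f+u$. By (6), $G^Tx$ is parallel to $e$ exactly when

$$\Gamma^T\Pi u+(q\cdot u)e_1=0 .\tag{7}$$

In that case the value $\rho$ attained by $x/\sum x_\mu$ satisfies

$$\frac{\rho}{\rho_S}=1-\frac{s\cdot x}{k\sum x_\mu},\qquad s\cdot x=s\cdot u .\tag{8}$$

Call $u$ *admissible* if $f+u$ is non-negative and supported in $J$.

We use Gordon's inequality in the form of [19, Theorem 3(i)]. Let $\Gamma,\eta,\zeta$ be standard Gaussian, let $\mathcal U,\mathcal V$ be compact, and let $\psi$ be continuous. Then, for every $c$,

$$\mathbb P\Big(\min_{v\in\mathcal V}\max_{u\in\mathcal U}[u^T\Gamma v+\psi(u,v)]<c\Big)\le2\,\mathbb P\Big(\min_{v\in\mathcal V}\max_{u\in\mathcal U}[\,|v|\,\eta\cdot u+|u|\,\zeta\cdot v+\psi(u,v)]\le c\Big).\tag{9}$$

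We apply it conditionally on $(t,k,\omega)$, in two ways.

**Exclusion.** Let $\mathcal U\subset f^\perp$ be compact. The probability that $\mathcal U$ contains a solution of (7) is at most twice the probability that some $u\in\mathcal U$ has $\eta\cdot u\ge|\zeta||u|$, where $\zeta\in\mathbb R^{n-2}$. To see this, drop the first equation of (7) and apply (9) with the minimum over $u$ and the maximum over unit vectors, letting $c\downarrow0$.

**Existence.** Let $\mathcal U$ be compact and convex. The probability that $\mathcal U$ contains no solution of (7) is at most twice the probability that no $u\in\mathcal U$ satisfies

$$\eta\cdot\Pi u>\big|\,|\Pi u|\,\zeta+(q\cdot u)e_1\big|,\qquad\zeta\in\mathbb R^{n-1}.\tag{10}$$

Indeed, without a solution, some unit vector strictly separates the origin from the image of $\mathcal U$ under the left side of (7). Now apply (9) to $\Pi\mathcal U$ with $c=0$, using $q\cdot u=q\cdot\Pi u$.

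### B. Estimates for the auxiliary variables

Put $R=J\triangle[S]$, $J_0=J\cap[S]$ and $d=(m/N)^{1/3}$. Then

$$Nd^3=m,\qquad d^2\sqrt{Nm}\,\log(N/m)=m\varepsilon .$$

All estimates in this subsection hold outside an event of probability $O(e^{-Lm})$.

Standard tail bounds give $k=\kappa+O(\sqrt{m/N})$ and $|t|^2+|\eta|^2=O(N)$. They also give

$$F-SM,\quad|f|^2-SI,\quad\chi^2-kF,\quad|\zeta|^2-n,\quad\sum_{\mathcal B}\eta_\mu^2-n,\quad\sum_{\mathcal B}q_\mu\eta_\mu\ =\ O(\sqrt{Nm}),$$

$$\sum_{\mu\in R}(t_\mu^2+\eta_\mu^2)+\zeta_1^2+(\eta\cdot\hat f)^2=O(m).$$

Here we used $q_\mu=O(1+|t_\mu|)$. In particular $W=O(m)$. Replacing each $w_\mu$ by $(t_\mu-k)_+^2$, and $Z_S$ by $2kF$, changes them by a factor $1+O(\sqrt{m/N})$. This is within the errors of (4) and (5), and we make these replacements.

The Vapnik–Chervonenkis inequality [20] controls the points $(t_\mu,\eta_\mu)$, $\mu\le S$. Uniformly over intersections of two half-planes, the number of points differs from its mean by $O(\sqrt{Nm})$. Let $0\le\delta\le C_0d$, for any fixed $C_0$. Since $\varphi$ is Lipschitz and $Nd^2\le\sqrt{Nm}$, we obtain, uniformly in $\delta$ and $z,z'\ge0$,

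$$\begin{aligned}\#\{\mu\le S:\ \delta z'<s_\mu<\delta(\eta_\mu-z)\}&=S\varphi(\kappa)\,\delta\,M(z+z')+O(\sqrt{Nm}),\\ \#\{\mu\le S:\ 0<f_\mu<\delta(-\eta_\mu-z)\}&=S\varphi(\kappa)\,\delta\,M(z)+O(\sqrt{Nm}).\end{aligned}\tag{11}$$

At $z=z'=0$ both main terms equal $h\delta$.

Define $X=X(\delta)=\frac23h\delta^3$. We claim that

$$\sum_{[S]\setminus\mathcal B}(\delta\eta_\mu-s_\mu)_+^2,\quad\sum_{\mathcal B}(f_\mu+\delta\eta_\mu)_-^2,\quad\sum_{[S]\setminus\mathcal B}2s_\mu(\delta\eta_\mu-s_\mu)_+\ =\ X+O(m\varepsilon).\tag{12}$$

The first two sums are the integrals of the counts in (11), with $z'=0$, against $2\delta^2z\,dz$. The third is the integral of the first count against $2\delta^2dz\,dz'$. The main terms give $X$, because $\int_0^\infty2zM(z)\,dz=2/(3\sqrt{2\pi})$.

For the errors, put $z_1^2=4\log(N/m)$. The region $z+z'\le z_1$ contributes $O(d^2z_1^2\sqrt{Nm})=O(m\varepsilon)$. On the remaining region the main terms contribute $O(d^2m)$, and the counts contribute at most $\delta^2\sum(\eta_\mu^2-z_1^2)_+$. The latter is also $O(d^2m)$, by Markov's inequality and

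$$\mathbb E\exp\big(\tfrac14(\eta_\mu^2-z_1^2)_+\big)\le1+\sqrt2\,m/N .$$

This proves (12).

Now let $\ell\in[\frac12,2]$, and maximize $2\delta\eta_\mu u_\mu-u_\mu^2-2\ell s_\mu u_\mu$ over admissible $u$, one coordinate at a time.

- For $\mu\in J_0$ the maximizer is $x_\mu^*=(f_\mu-\ell s_\mu+\delta\eta_\mu)_+$. The maximum is $\delta^2\eta_\mu^2-(f_\mu+\delta\eta_\mu)_-^2$ on $\mathcal B$, and $(\delta\eta_\mu-\ell s_\mu)_+^2$ off $\mathcal B$. Any other $x_\mu$ loses at least $(x_\mu-x_\mu^*)^2$.
- A removed variable has $u_\mu=-f_\mu$ and contributes $-w_\mu-2\delta\eta_\mu f_\mu$.
- An added variable contributes at most $(\delta\eta_\mu-\ell s_\mu)_+^2$.

The terms involving $\eta_\mu$ with $\mu\in R$ total $O(dm)$. Applying (12) at $\delta$ and at $\delta/\ell$, we find for every admissible $u$

$$2\delta\,\eta\cdot u-|u|^2-2\ell\,s\cdot u\le n\delta^2-\Big(1-\frac1\ell\Big)X-W_-+\ell^2W_+-|x-x^*|_{J_0}^2+O(m\varepsilon).\tag{13}$$

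The coefficient of $\delta^2$ is $n$ because the optimum is a vertex. It will cancel against the number of equations, leaving the cubic term $X$ to determine the displacement.

### C. Constructing a solution

Choose $\delta$ so that $X=W+C_1m\varepsilon$, where $C_1$ is a large constant. For small $\epsilon_0$ we have $C_1\varepsilon\le1$, so $\delta=O(d)$ with a constant independent of $C_1$.

Take $\ell=1$. Let $x=x^*$ on $J_0$, let $x_\mu=(t_\mu-k)_+$ on the added variables, and let $x=0$ elsewhere. Then $u=x-f$ has $|u|^2=O(Nd^2)$, and (13) holds with equality up to $O(m\varepsilon)$. By (12), $2s\cdot u=X-2W_++O(m\varepsilon)$. Therefore

$$2\delta\,\eta\cdot u-|u|^2-n\delta^2=X-W+O(m\varepsilon).\tag{14}$$

To verify (10), we first bound $q\cdot u$. Write $u=\delta\eta1_{\mathcal B}+u'$. By (12), $|u'|^2=O(m)$, and by (11), $u'$ has $O(Nd)$ non-zero entries. At those outside $R$ we have $|t_\mu-k|\le\delta|\eta_\mu|$. The sum of $q_\mu^2$ over the support of $u'$ is thus $O(Nd)$, and

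$$|q\cdot u|=O\big(d\sqrt{Nm}+\sqrt{Nd\,m}\,\big)=O(Nd^2).$$

By the arithmetic–geometric mean inequality,

$$2\delta\,\big|\,|\Pi u|\zeta+(q\cdot u)e_1\big|\le n\delta^2+\frac{|u|^2(|\zeta|^2+\zeta_1^2)+2(q\cdot u)^2}{n}\le n\delta^2+|u|^2+O(m\varepsilon).$$

Also $2\delta\,\eta\cdot\Pi u=2\delta\,\eta\cdot u+O(d\sqrt m\,|u|)=2\delta\,\eta\cdot u+O(m\varepsilon)$. For large $C_1$, (14) now gives (10).

Apply Existence to the convex set of admissible $u$ with

$$|u|\le C\sqrt N\,d,\qquad2s\cdot u\le W_--W_++Cm\varepsilon ,$$

where $C$ is large. It contains a solution of (7). This solution has $\sum x_\mu=F+O(Nd)$. By (8), every optimizer $x$ for $J$, however normalized, therefore satisfies

$$\frac{s\cdot x}{\sum x_\mu}\le\frac{W_--W_++O(m\varepsilon)}{2F}.\tag{15}$$

### D. Excluding other solutions

Suppose that $u$ is admissible, that $|u|=\delta\sqrt n$ with $\delta\le C_0d$, and that $\eta\cdot u\ge|\zeta||u|$. Then $2\delta\,\eta\cdot u-|u|^2\ge n\delta^2-O(m\varepsilon)$. Inserting this into (13) gives, for all $\ell\in[\frac12,2]$,

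$$2\ell\,s\cdot u\ge\Big(1-\frac1\ell\Big)X+W_--\ell^2W_++|x-x^*|_{J_0}^2-O(m\varepsilon).\tag{16}$$

**The optimizer stays close to $f$.** Consider the non-negative $x$ that are supported in $J\cup[S]$, have $G^Tx$ parallel to $e$, and satisfy $s\cdot x\le C(m/N)\sum x_\mu$. They form a convex cone. It contains $f$ and, by (15), every optimizer for $J$.

Suppose an optimizer cannot be scaled to $f+u$ with $u\perp f$ and $|u|\le C_0d\sqrt n$. Then the cone contains a point $f+u$ with $u\perp f$ and $|u|=C_0d\sqrt n$. For small $\epsilon_0$ its coordinates sum to at most $2F$. Hence $s\cdot u\le C_2m$, with $C_2$ independent of $C_0$.

Use (16) with $J\cup[S]$ in place of $J$, the same $m$, and $\ell=2$. For such a $u$ it would give

$$4C_2m\ge\tfrac13hC_0^3\,m/N-4W_+-O(m\varepsilon).$$

This is false if we choose $C_0$ large and then $\epsilon_0$ small. Exclusion therefore rules out these $u$.

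**The value and the support.** Every optimizer is now of the form $f+u$, where $u$ is admissible and

$$u\perp f,\qquad|u|\le C_0d\sqrt n,\qquad2s\cdot u\le W_--W_++O(m\varepsilon).\tag{17}$$

The last inequality follows from (15). Define $\delta_W$ by $X(\delta_W)=W$, and let $E=CNd\,\varepsilon^{1/6}$ with $C$ large. We claim that an admissible $u$ satisfying (16) and (17) also satisfies

$$\begin{gathered}2s\cdot u>W_--W_+-Cm\varepsilon,\\ |\operatorname{supp}x\setminus\mathcal B|>h\delta_W-E,\qquad|\operatorname{supp}x\cap\mathcal B|>n-h\delta_W-E .\end{gathered}\tag{18}$$

The first inequality is (16) with $\ell=1$. For general $\ell$, combining (16) and (17) gives

$$(\ell-1)\big(W_-+\ell W_+-X/\ell\big)\ge-O(m\varepsilon).$$

Taking $\ell=1\pm\sqrt\varepsilon$ shows that $X=W+O(m\sqrt\varepsilon)$. Hence $\delta=\delta_W+O(d\varepsilon^{1/6})$.

Return to $\ell=1$, where (16) and (17) give $|x-x^*|_{J_0}^2=O(m\varepsilon)$. Put $z_0=d\varepsilon^{1/3}$. At most $O(m\varepsilon/z_0^2)=O(Nd\varepsilon^{1/3})$ coordinates have $x_\mu^*>z_0$ and $x_\mu=0$. By the bound for half-planes, at most $O(Nz_0+\sqrt{Nm})$ have $0<x_\mu^*\le z_0$.

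By (11), $x^*$ has $h\delta$ positive coordinates outside $\mathcal B$ and $n-h\delta$ inside, up to $O(\sqrt{Nm})$. This proves the claim.

The admissible $u$ that satisfy (17) but violate (18) form a compact set depending only on $(t,k)$. By Exclusion it contains no solution of (7), so every optimizer satisfies (18).

The first line of (18), together with (17) and (8), gives (4). Passing to the logarithm costs only $O(m^2/N)$. Since $|\mathcal B(J)|=n$, the second line gives $|\mathcal B(J)\setminus\mathcal B|=h\delta_W+O(E)$, which is (5). ∎

## V. The critical line

The function $\kappa H/M$ increases from $0$ to $\infty$ on $\kappa>0$, since its logarithmic derivative is $\varphi I/(\kappa MH)>0$. From now on, $\kappa$ is the unique solution of $\kappa H/M=1/\lambda^2$, and $H,M,I$ are evaluated there. Put $\alpha_c=1/H>2$. Then

$$\alpha_cM=\lambda^2\kappa,\qquad\alpha_cI=1-\lambda^2\kappa^2,$$

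which is the critical line of [1,3]. We choose $\alpha_0<\alpha_c<\alpha_1$.

Add the variables one at a time, and let $T$ be the first $S$ for which $[S]$ is solvable. By (3) and Proposition 2, $T=\alpha_cN+O(\sqrt N\log N)$ with overwhelming probability. We scale the reserve as

$$D(J)=2\lambda^2\kappa^2N\log\frac{\rho(J)}{\theta},\qquad D_S=D([S]).$$

For any base with $|S-\alpha_cN|\le N^{3/4}$, the prefactor is $Z_S(1+O(N^{-1/4}))$. Theorem 1 then reads

$$D(J)=D_S+W_+-W_-+O(m\varepsilon),\qquad J\text{ solvable}\iff D(J)\ge0 .\tag{19}$$

This holds for all such bases simultaneously, so the base may be random.

Let $w$ be distributed as $(t-\kappa)_+^2$, so that $\mathbb Ew=I$. Let $U$ have density $H(\kappa+\sqrt v)/I$ on $v>0$.

**Theorem 4.** *The process $(D_{T+j})_{j\in\mathbb Z}$ converges in finite-dimensional distributions to a two-sided walk with independent steps. The step from $j=-1$ to $j=0$ has the size-biased law of $w$, and the origin is uniformly located inside it. All other steps have the law of $w$. In particular, $D_T$ and $-D_{T-1}$ both converge in law to $U$.*

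*Proof.* Let $S_0$ be the first $S\ge\alpha_0N$ with $D_S\ge-N^{1/10}$. By Proposition 2, $S_0=\alpha_cN+O(\sqrt N\log N)$. By (19), $D_{S_0}=-N^{1/10}+O(\log^2N)$.

Since $S_0$ is a stopping time, the products $t_i=g_{S_0+i}\cdot y$ with the normal of the base $[S_0]$ are independent standard Gaussians, independent of the past. By (19) and the estimate for $k$,

$$D_{S_0+l}=D_{S_0}+\sum_{i\le l}(t_i-\kappa)_+^2+o(1),$$

uniformly for $l\le N^{1/9}$. With probability tending to one, the walk on the right crosses zero after $O(N^{1/10})$ steps.

Its steps are non-lattice and its starting point tends to $-\infty$. The renewal theorem [21, Ch. XI] therefore gives the stated limit for this walk, seen from its crossing. The limit almost surely avoids zero, so the $o(1)$ error changes the crossing index with probability tending to zero. ∎

## VI. The unsolvable phase

The order parameter used in [3] is the residual norm

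$$r_S=\min_{x\ge0}\Big|\sum_{\mu\le S}x_\mu\mathbf a_\mu-\mathbf b\Big| .$$

Near the transition it is proportional to the reserve.

**Theorem 5.** *Let $j=o(N)$. Uniformly for $T-j\le S<T$, in probability,*

$$r_S=(1+o(1))\,\frac{\gamma\,|D_S|}{2\lambda\kappa N}.$$

*In particular, the last non-zero residual satisfies $Nr_{T-1}\Rightarrow\gamma U/(2\lambda\kappa)$.*

*Proof.* Let $\Lambda\le\theta$ be the distance from $\theta e$ to $\operatorname{conv}(g_1,\dots,g_S)$. Minimize first over the scale of $x$, using $\mathbf a_\mu\cdot\mathbf b/|\mathbf b|\sim A\sqrt N$ and $|\mathbf b|\sim B\sqrt N$. This gives $r_S\sim(B\sigma/A)\Lambda=\gamma\lambda\Lambda$.

By separation,

$$\Lambda=\max_{|y'|=1}\Big(\theta\,e\cdot y'-\max_{\mu\le S}g_\mu\cdot y'\Big).$$

The choice $y'=y$ gives $\Lambda\ge(\theta-\rho_S)k/\rho_S$, and $k/\rho_S\to\lambda\kappa$. Since $\rho_Se$ lies in the hull, the maximizer gives $\Lambda\le(\theta-\rho_S)\,e\cdot y'$. It remains to show that $c=e\cdot y'$ tends to $\lambda\kappa$.

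Take a deterministic $S_1=\alpha_cN-o(N)$ that is below $T-j$ with probability tending to one. The maximizer satisfies $g_\mu\cdot y'\le\theta c$ for all $\mu\le S_1$. Apply (9) to

$$\min_{y'}\ \max_{u\ge0,\ |u|\le1}\ \sum_{\mu\le S_1}u_\mu(g_\mu\cdot y'-\theta c),$$

restricting the unit vectors $y'$ to those with $c$ outside a fixed neighborhood of $\lambda\kappa$. The auxiliary value is at least the minimum, over these $c$, of

$$|(\eta-\theta c\mathbf 1)_+|-\sqrt{1-c^2}\,|\zeta|-|\zeta\cdot e|=\sqrt N\Big(\sqrt{\alpha_cI(c/\lambda)}-\sqrt{1-c^2}+o(1)\Big).$$

The function $\alpha_cI(c/\lambda)+c^2-1$ is strictly convex. It vanishes together with its derivative at $c=\lambda\kappa$. The minimum is therefore positive, so these $y'$ cannot satisfy all the inequalities.

Thus $r_S\sim\gamma\lambda^2\kappa(\theta-\rho_S)$, and the definition of $D_S$ completes the proof. ∎

## VII. The solvable phase

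Let $K(S)$ be the least number of deletions that make $[S]$ unsolvable. By Farkas' lemma, this is the minimum of the step cost of [3]. Let $K^*(S)\ge K(S)$ be the number needed when variables are deleted in decreasing order of $x^S_\mu$. Let $T_i$ be the first $S$ with $K(S)\ge i$, so that $T_1=T$. A variable is *indispensable* if its deletion alone destroys solvability.

**Theorem 6.** *Let $i$ and $j$ be deterministic sequences of integers. Asymptotic equivalences below hold in probability.*

1. *The number of indispensable variables of $[T]$, divided by $N$, converges in law to $\alpha_cH(\kappa+\sqrt U)$.*
2. *If $0\le j\le N^{1/8}$, then $K^*(T+j)=K(T+j)$ with probability tending to one.*
3. *If $1\le i=o(N)$, then*
$$T_{i+1}-T\sim\frac{2i\log(N/i)}{I}.$$
4. *If $j/\log N\to\infty$ and $j=o(N)$, then*
$$K(T+j)\sim K^*(T+j)\sim\frac{I\,j}{2\log(N/j)}.$$

*Proof.* **Part 1.** By (19), a variable is indispensable if $w_\mu>D_T+o(1)$, and is not if $w_\mu<D_T-o(1)$. Apply Proposition 2(2) and Theorem 4.

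**The largest weights.** For the remaining parts, let $\Sigma_i=w_{(1)}+\dots+w_{(i)}$. We first show that for the base $[T]$,

$$\Sigma_i\sim2i\log(N/i)\qquad(1\le i=o(N)).\tag{20}$$

By Proposition 2(3), it suffices to prove that $w_{(1)}\le2\log N$ with probability tending to one.

Fix $S=\alpha_cN+O(\sqrt N\log N)$. By (19), the weight of variable $S$ is $D_S-D_{S-1}+o(1)$, whether we use the base $[S]$ or the base $[S-1]$. In the second base it is the square of the positive part of a fresh Gaussian minus $k$. Exchangeability therefore gives, for the base $[S]$,

$$\mathbb P(w_{(1)}>2\log N)\le S\,H\big(\tfrac\kappa2+\sqrt{2\log N-1}\big)+Se^{-c\log^2N}\le e^{-c'\sqrt{\log N}} .$$

The event $T=S$ requires $\theta\in(\rho_{S-1},\rho_S]$, an interval of length $O(N^{-1}\log^2N)$. The variable $\theta$ is independent of the values $\rho(J)$ and of the weights, because their law given $\mathbf b$ does not depend on $\mathbf b$. Off an event of probability $e^{-cN}$, it has density $O(\sqrt N)$, since $\sqrt N\,b'/\gamma$ is a chi variable.

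Summing over the $O(\sqrt N\log N)$ values of $S$ bounds the probability for the base $[T]$ by $O(\log^3N)\,e^{-c'\sqrt{\log N}}+o(1)$. This proves (20).

Since $T$ is a stopping time, the weights of later variables in the base $[T]$ are conditionally independent copies of $(t-k)_+^2$. We call them the *new* weights.

**Part 2.** Deleting the last $j+1$ variables shows that $K(T+j)\le j+1$. For $0\le i\le j+1$, let $D^{(i)}$ be the least reserve attainable by deleting $i$ variables from $[T+j]$. Put $\epsilon_N=N^{-1/50}$.

By (19) with base $[T+j]$, deleting the $i$ heaviest variables attains $D^{(i)}+o(\epsilon_N)$. It thus suffices to show that, with probability tending to one, no $D^{(i)}$ lies within $\epsilon_N$ of zero.

Now use the base $[T]$. Its $j+1$ largest weights exceed $\log N$, by Proposition 2(3). With probability tending to one, the $j$ new weights are all below $\frac12\log N$. If $V$ is their sum, then

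$$D^{(i)}=D_T+V-\Sigma_i+o(\epsilon_N),$$

and consecutive $\Sigma_i$ differ by more than $\log N$.

If $V=0$, the claim follows from $D_T\Rightarrow U$. Otherwise, condition on which new weights are non-zero and on all of them except the first. That weight would have to fall in one prescribed interval of length $4\epsilon_N$, which has probability $O(\sqrt{\epsilon_N})$.

**Part 3.** Let $l=\lfloor c\,i\log(N/i)\rfloor$, with $c>0$ fixed, and use the base $[T]$. For a set obtained from $[T+l]$ by $i$ deletions, the error in (19) is $o(l)$. So is $D_T$, in probability.

The $l$ new weights sum to $(I+o(1))l$. Their $i$ largest sum to $o(l)$, since $i/l\to0$ and they have bounded second moments. The least reserve after $i$ deletions is therefore $Il-\Sigma_i+o(l)$. By (20), it is positive if $c>2/I$ and negative if $c<2/I$.

**Part 4.** Since $K(S)$ is non-decreasing, the formula for $K$ follows by inverting part 3. For $j\le N^{1/8}$, part 2 gives the formula for $K^*$.

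For larger $j$, (19) with base $[T]$ gives $D_{T+j}\sim Ij$. Now take the base $[T+j]$ and $i$ of order $j/\log(N/j)$. The largest $\log^3N$ weights sum to $O(\log^4N)$, by the bound $W=O(m)$. Hence $\Sigma_i\sim2i\log(N/i)$, by Proposition 2(3). By (4), deleting the $i$ heaviest variables lowers the reserve by $(1+o(1))\Sigma_i$. This gives the formula for $K^*$. ∎

Part 4 holds for every sequence $j$ in its range. A diagonal argument therefore extends it to $S=\lfloor\alpha N\rfloor$: letting first $N\to\infty$ and then $\alpha\downarrow\alpha_c$,

$$\frac KN\sim\frac{I\,(\alpha-\alpha_c)}{2\log\big(1/(\alpha-\alpha_c)\big)} .$$

Expanding the replica-symmetric formula of [3] at $\alpha_c$ gives the same leading term. Replica symmetry breaking thus leaves the onset of robustness unchanged.

## VIII. Conclusion

Near the transition, the Gaussian system is governed by one reserve and a list of weights, all obtained from a single linear program. The reserve performs a random walk as variables arrive and, while it is negative, determines the residual norm. Once it is positive, solvability survives a small deletion when the deleted weight stays below it, up to the error in (19).

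A system that has just become solvable is fragile, with a random positive fraction of its variables indispensable. About $(2/I)\log N$ further variables remove the last of these dependencies, and each of the next few units of robustness costs about as many again.

The additive law and the $N^{2/3}$ response hold at every ratio $\alpha>2$, however far from the critical line. They concern changes of a small fraction of the variables, so they do not give the exact value of $K/N$ deep in the solvable phase. We do not expect the exponent $1/8$ to be optimal, and our proofs use Gaussian coefficients throughout.
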